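\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Two encoding layers prevent the dequantization of quantum machine learning models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A variational quantum-machine-learning model is dequantized when an efficient classical model reproduces its output. We determine how much data encoding is needed to prevent this when the $d$ input features are continuous and uniformly distributed, and the error is measured in mean square. Two layers of Pauli rotations, each loading every feature once, are enough. Some two-layer models of polynomial size require matrix product states of stretched-exponential bond dimension. If discrete logarithms are classically hard, some have no efficient classical approximation of any kind. With $R$ layers the classical cost reaches $\exp(d^{1-O(1/\sqrt R)})$, and with $d^{o(1)}$ layers it reaches $2^{\Omega(d)}$. These two bounds are unconditional for unrestricted trainable blocks, and hold for polynomial-size circuits under an exponential hardness assumption. In contrast, every parallel model with a fixed number of rotations per feature has a polynomial-size classical approximation at any fixed accuracy. Models with the same basis functions can therefore differ almost exponentially in the cost of dequantization.
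\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

Variational quantum machine learning (VQML) loads classical data into the rotation angles of a quantum circuit and uses an expectation value as its prediction. The encoding gates fix a set of basis functions, and the rest of the circuit supplies their coefficients~\cite{Schuld}. The gates can act side by side, in a \emph{parallel} model, or in layers separated by trainable blocks, in a \emph{re-uploading} model~\cite{Perez}.

Shin, Teo and Jeong~\cite{Shin} asked when the resulting function class can be \emph{dequantized}, that is, approximated by an efficient classical model. They wrote every VQML model as a matrix product state (MPS) model, measured the error in mean square over the input domain, and linked the cost of an MPS approximation to the entanglement of the coefficients. Their simulations suggested that parallel models are the harder ones to dequantize. They left open what other classical models can do. Related work includes Fourier surrogates~\cite{Schreiber,Sweke}, tensor-train surrogates~\cite{Nair,FTCI}, and a classification of circuits by the functions they represent~\cite{Masot}.

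Proofs of hardness against all classical models typically load bit strings into the circuit~\cite{Liu,Shadows,Molteni}, or allow the input distribution to be chosen for the purpose~\cite{Du}. For independent continuous inputs, the general results point the other way. If each feature is loaded into its own qubit of a product state, then the output of \emph{any} subsequent circuit is close to a low-degree polynomial~\cite{Huang,Chen}.

The obstacle is that a few uses of a rotation reveal only a noisy estimate of its angle. A hard computation applied to such estimates is averaged into a smooth function. To avoid this, the circuit must extract many bits that come out the same in almost every run. Thresholding $k$ features one by one takes about $k$ encoding layers, so this direct route gives nothing for a constant or logarithmic number of layers.

In this work we show that two layers suffice. We construct two-layer models of polynomial size that, under the discrete-logarithm assumption, no efficient classical model approximates on uniform inputs, even to constant error. With a larger constant number of layers, the classical cost grows as $\exp(d^{\alpha})$ with $\alpha$ arbitrarily close to one. Parallel models with the same encoding gates have polynomial cost. Since a one-layer model is parallel, two is the exact threshold.

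The proof has two ingredients. The first is a two-layer circuit that imprints the phase $s\sin x$ on a control register while leaking information about $s$ only at third order. It measures sums of features well below the shot-noise level. The second is a randomized tournament that turns a few rounds of such measurements into almost $d$ reproducible bits.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:two} describes what two layers can measure, and Sec.~\ref{sec:read} converts these measurements into bits. The bounds on dequantization follow in Sec.~\ref{sec:deq}, and Sec.~\ref{sec:end} concludes.

\section{\label{sec:pre}Preliminaries on parallel and re-uploading models}

The input $x$ is uniform on $[0,2\pi)^d$ unless stated otherwise. The encoding gate is $S(x_i)=\mathrm{diag}(1,e^{ix_i})$, a Pauli-$Z$ rotation up to a global phase. An \emph{encoding layer} $\mathbf S(x)=\bigotimes_{i=1}^dS(x_i)$ acts on $d$ designated qubits, and any number of ancillas is allowed.

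An \emph{$R$-layer model} and an \emph{$R$-fold parallel model} prepare, respectively,
\begin{align}
|\psi(x)\rangle&=W_R\,\mathbf S(x)\cdots W_1\,\mathbf S(x)\,W_0|\mathbf 0\rangle,\\
|\psi(x)\rangle&=W_1\,\mathbf S(x)^{\otimes R}\,W_0|\mathbf 0\rangle.
\end{align}
The unitaries $W_j$ contain the trainable parameters and do not depend on $x$. The output is
\begin{equation}
f_Q(x)=\langle\psi(x)|O|\psi(x)\rangle,\qquad \|O\|\le1.
\end{equation}
The \emph{size} of a model is its number of one- and two-qubit gates. We freely use intermediate measurements and classical control, since both can be made coherent inside the $W_j$.

Both architectures have $N=Rd$ encoding gates and are basis-equivalent in the sense of Ref.~\cite{Shin}. Their outputs have the form $\mathbf C\cdot\mathbf T(x)$, where
\begin{equation}\label{eq:T}
\mathbf T(x)=\Big[\bigotimes_{i=1}^d(1,\cos x_i,\sin x_i)^\top\Big]^{\otimes R}.
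\end{equation}
A classical MPS (CMPS) model takes $\mathbf C$ to be an MPS of bond dimension $\chi$ on these $N$ sites. The components of $\mathbf T$ span the Fourier modes $e^{i\nu\cdot x}$ with $\nu\in\{-R,\dots,R\}^d$. A table of $(2R+1)^d$ coefficients therefore always reproduces $f_Q$.

By a \emph{classical circuit} for a function of $x$ we mean a Boolean circuit that reads binary digits of the numbers $x_i/2\pi$ and outputs a number or a string. This covers tensor networks and neural networks evaluated in finite precision. We place no restriction on how the circuit is found. Following Ref.~\cite{Shin}, we measure the error by
\begin{equation}
\mathcal D_2(f_Q,f_C)=\E_x|f_Q(x)-f_C(x)|^2 .
\end{equation}
The zero function has error at most $1$. Our lower bounds apply already at error $1/2$. All asymptotic statements refer to $d\to\infty$.

\section{\label{sec:two}The function class of two-layer models}

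Consider the sum $\sum_i\sin x_i$. Measuring each encoded qubit separately estimates it with an error of order $\sqrt d$, which is the typical size of the sum itself. Even its sign then varies from run to run. We now show how a second layer removes this noise.

\subsection{Phase kicks}

We would like to apply the phase $\exp(is\sum_i\sin x_i)$ to a register that holds $s$ in superposition. Ancillas may be left in any state that depends on $x$, provided that this state carries almost no information about $s$.

\begin{definition}[Phase kick]
An $r$-layer kick with range $\sigma$ and error $\tau$ is a family of states $|\gamma_s(x)\rangle$, for $|s|\le\sigma$ and a single angle $x$, each prepared with $r$ uses of $S(x)$, such that
\begin{equation}
\big|\langle\gamma(x)|\gamma_s(x)\rangle-e^{is\sin x}\big|\le\tau
\end{equation}
for all $x$ and $s$. Here $|\gamma(x)\rangle$ is a unit vector independent of $s$.
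\end{definition}

Resolving the sum requires $\sigma\sqrt d\gg1$, while keeping $d$ kicks coherent requires $d\tau\ll1$. These conditions conflict if $\tau$ is of order $\sigma^2$. Two layers achieve a cubic error.

\begin{lemma}[Kicks with small error]\label{lem:kick}
The following kicks exist, on an ancilla of dimension at most three.

(a) For $0<\sigma\le1/4$, a two-layer kick with range $\sigma$ and error $2\sigma^3$.

(b) For $\sigma>0$ and any integer $q\ge1$, a $2q$-layer kick with range $\sigma$ and error $2\sigma^{q+1}/(q+1)!$.
\end{lemma}

The states for part (a) are
\begin{equation}\label{eq:gamma}
|\gamma_s(x)\rangle=e^{ix}
\begin{pmatrix}
\sqrt{1-\sigma}+is\sin x/\sqrt{1-\sigma}\\[2pt]
\sqrt{\sigma-s^2/(1-\sigma)}\,\sin x\\[2pt]
\sqrt\sigma\,\cos x
\end{pmatrix}.
\end{equation}
The first component carries the desired phase. The other two have weight $\sigma$ even at $s=0$. This background hides the small change of weight that normalization forces when $s\ne0$. The proof is given in Appendix~\ref{app:kick}.

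\subsection{Sums of features below the shot-noise level}

Since kicks produce diagonal phases, one kick per feature can serve many phase estimations at once, as in Jordan's gradient algorithm~\cite{Jordan}.

\begin{lemma}[Simultaneous estimation]\label{lem:est}
There is a constant $C$ with the following property. Let $0<\delta<1/2$, and let $a^{(1)},\dots,a^{(J)}\in\mathbb R^d$ satisfy $\sum_l|a^{(l)}_i|\le A$ for every $i$. Take an $r$-layer kick from Lemma~\ref{lem:kick} with error $\tau$ and range at least $CA\ln(J/\delta)$. Then an $r$-layer circuit estimates all the sums $\sum_ia^{(l)}_i\sin x_i$ to within $1$, and for every $x$ it fails with probability at most
\begin{equation}
\delta+\sqrt{2d\tau}.
\end{equation}
Its size is $\poly(d,J,r,A,1/\delta)$, and the vectors $a^{(l)}$ may be supplied in a classical register.
\end{lemma}

This lemma is also proved in Appendix~\ref{app:kick}.

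\begin{theorem}[Two layers resolve sums of features]\label{thm:sums}
Let $I_1,\dots,I_k$ be disjoint nonempty sets of features and let $0<\delta<1/2$. There is a two-layer circuit of size $\poly(d,1/\delta)$ that, for every $x$ and with probability at least $1-\delta$, estimates all the sums $\sum_{i\in I_j}\sin x_i$ to within
\begin{equation}
O\big((d/\delta^2)^{1/3}\ln(d/\delta)\big).
\end{equation}
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:kick}(a) with $\sigma=(\delta^2/16d)^{1/3}$, so that $\sqrt{2d\tau}=\delta/2$. Let $A=\sigma/(C\ln(2d/\delta))$, and let $a^{(j)}$ be $A$ times the indicator vector of $I_j$. Lemma~\ref{lem:est}, with $\delta/2$ in place of $\delta$, gives accuracy $1/A$.
\end{proof}

\section{\label{sec:read}Reading bits from continuous inputs}

Divide the first $km\le d$ features into consecutive blocks $I_1,\dots,I_k$ of size $m$, and set
\begin{equation}
X_j(x)=\frac1{\sqrt m}\sum_{i\in I_j}\sin x_i .
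\end{equation}
These signals are independent, identically distributed and symmetric. We want to read their signs. A signal close to zero may be rounded either way, as long as the whole string is a function of $x$.

\begin{definition}[Reading $k$ bits]\label{def:read}
A family of quantum circuits reads $k$ bits with overhead $\kappa$ if there are a block size $m$, a margin $\eta\geq0$ and a function $y(x)\in\{\pm1\}^k$ such that:

(i) $y_j(x)X_j(x)\ge-\eta$ for all $x$ and $j$;

(ii) $(1+\Pr[|X_1|\le\eta])^k\le\kappa$;

(iii) a classical circuit of size $\poly(d)$ computes $y$;

(iv) the measured output of the quantum circuit equals $y(x)$ with probability $1-o(1)$, taken over $x$ and the measurement.
\end{definition}

For $w\in\{\pm1\}^k$, let $C_w$ be the set of inputs with $w_jX_j\ge-\eta$ for all $j$. It contains every $x$ with $y(x)=w$. By symmetry its probability does not depend on $w$, and
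\begin{equation}\label{eq:cell}
\Pr[C_w]=2^{-k}(1+\Pr[|X_1|\le\eta])^k\le\kappa\,2^{-k}.
\end{equation}
Thus $y(x)$ has at least $k-\log_2\kappa$ bits of entropy.

\begin{theorem}[Few layers read many bits]\label{thm:read}
Polynomial-size $R$-layer circuits read $k$ bits with overhead $\kappa$ in each of the following regimes.

(a) $R=2$, $k=2\lfloor d^{1/10}\rfloor$ and $\kappa=1+o(1)$.

(b) $R=2\ell^2$ for any fixed integer $\ell\ge6$, $k=\Theta(d^{1-5/\ell})$ and $\kappa=2^{o(k)}$.

(c) $R$ is a suitable function of order $d^{o(1)}$, $k=d$ and $\kappa=2^{o(k)}$.
\end{theorem}

\begin{proof}[Proof of (a)]
Take $m=\lfloor d/k\rfloor$ and $\eta=1/d$. Let $y$ consist of the signs of classical approximations to the $X_j$ with accuracy $1/d$. Theorem~\ref{thm:sums}, with $\delta=1/\ln d$, estimates every $X_j$ to within $\eta'=d^{1/3+o(1)}/\sqrt m$. When it succeeds, the signs of these estimates equal $y$ unless some $|X_j|\le\eta'$.

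The Berry--Esseen theorem gives $\Pr[|X_1|\le t]=O(t+m^{-1/2})$. The exceptional event therefore has probability $O(k\eta')=d^{-1/60+o(1)}$. The same bound gives $\kappa=(1+O(m^{-1/2}))^k=1+o(1)$.
\end{proof}

Plain thresholding cannot give (b) or (c), because the smallest of $k$ signals has magnitude about $1/k$. Instead, we assign each string a score that is linear in the signals, add random offsets, and let $y$ be the winner of a tournament on a tree.

The offsets separate the winner from its competitors and leave few serious candidates at each node. The circuit measures the scores of these candidates, climbs several levels by classical computation, and then measures again. Its intermediate lists may vary from run to run, while the winner stays the same. Appendix~\ref{app:tree} gives the construction and proves (b) and (c).

\section{\label{sec:deq}Dequantization of re-uploading and parallel models}

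\subsection{Re-uploading models that cannot be dequantized}

Let $h:\{\pm1\}^k\to\{\pm1\}$ be computed by a quantum circuit with error $o(1)$ on every input. Append this circuit to one from Theorem~\ref{thm:read}, and measure $Z$ on the output qubit. This adds no encoding gates. The resulting model $f_h$ satisfies
\begin{equation}\label{eq:fh}
\mathcal D_2(f_h,h\circ y)=o(1).
\end{equation}

\begin{proposition}[A classical approximation predicts $h$]\label{prop:transfer}
Let $d$ be large, and suppose that $\mathcal D_2(f_h,f_C)\le1/2$. Let $\bar f_C$ be $f_C$ clipped to $[-1,1]$. Then
\begin{equation}\label{eq:corr}
\E_x[h(y(x))\bar f_C(x)]\ge1/5 .
\end{equation}
If $f_C$ has a classical circuit of size $L$, then some Boolean circuit $g:\{\pm1\}^k\to\{\pm1\}$ of size $O(L)+\poly(d)$ satisfies $\E_w[h(w)g(w)]\ge1/(5\kappa)$ for uniform $w$.
\end{proposition}

\begin{proof}
Clipping does not increase the distance to $h\circ y$. By Eq.~\eqref{eq:fh} and the triangle inequality,
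\[
1-2\,\E[h(y)\bar f_C]\le\mathcal D_2(h\circ y,\bar f_C)\le\tfrac12+o(1).
\]
This gives Eq.~\eqref{eq:corr}.

For each block $I_j$, draw two independent assignments of its features, one conditioned on $X_j\ge-\eta$ and one on $-X_j\ge-\eta$. Draw any unused features uniformly. Given $w$, form $x$ by taking in each block the assignment indicated by $w_j$. For each $w$, this $x$ is uniform on $C_w$.

Now compute $y(x)$. If $y(x)=w$, output a random sign with mean $\bar f_C(x)$. Otherwise output a fair sign. The correlation of the output with $h$ is
\[
\sum_w\frac{\E_x\big[\mathbf 1_{y(x)=w}\,h(w)\bar f_C(x)\big]}{2^k\Pr[C_w]}\ge\frac1{5\kappa},
\]
since all the denominators are equal and at most $\kappa$. Some fixed choice of the randomness does at least as well. Hard-wiring the digits that the circuits for $y$ and $f_C$ read gives $g$.
\end{proof}

We use two assumptions for the computational lower bounds.

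\emph{Assumption DL.} For some sequence of $n$-bit primes $p$ and generators of $\mathbb Z_p^*$, discrete logarithms cannot be computed by classical circuits of size $\poly(n)$.

\emph{Assumption EXP.} There are $c>0$ and functions $h:\{\pm1\}^k\to\{\pm1\}$, computed with bounded error by quantum circuits of size $\poly(k)$, such that for large $k$ every classical circuit of size $2^{ck}$ has correlation below $2^{-ck}$ with $h$.

A candidate for the second assumption is the Goldreich--Levin bit~\cite{GL} of an elliptic-curve one-way permutation~\cite{Kaliski}.

\begin{theorem}[Cost of dequantizing re-uploading models]\label{thm:main}
Say that $f_C$ approximates $f_Q$ if $\mathcal D_2(f_Q,f_C)\le1/2$. Let $(R,k)$ be any regime of Theorem~\ref{thm:read}.

(i) Under Assumption DL, some polynomial-size two-layer models are not approximated by any polynomial-size classical circuits.

(ii) Unconditionally, some polynomial-size two-layer models are approximated by CMPS models only if $\chi=2^{\Omega(d^{1/10})}$.

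(iii) Under Assumption EXP, some polynomial-size $R$-layer models are approximated only by classical circuits of size $2^{\Omega(k)}$.

(iv) Unconditionally, any set $F_C$ of functions that contains an approximation to every $R$-layer model has $\ln|F_C|\ge2^{k-o(k)}$.
\end{theorem}

\begin{proof}
(i) Let $p$ have $k/2$ bits. Read $w$ as an integer and map it to $1+(w\bmod(p-1))$, which is exponentially close to uniform on $\mathbb Z_p^*$. Let $h(w)$ indicate whether the discrete logarithm of this element lies in the lower half of its range. Shor's algorithm~\cite{Shor} computes $h$ in polynomial size.

By Proposition~\ref{prop:transfer}, a polynomial-size approximation to $f_h$ would predict $h$ with constant advantage. Choosing a random preimage $w$ of a group element turns this into a predictor on $\mathbb Z_p^*$. Blum and Micali~\cite{BM} proved that any predictor for this bit with inverse-polynomial advantage yields a polynomial-time algorithm for the discrete logarithm. This contradicts the assumption.

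(ii) Let $h$ be $(-1)$ raised to the inner product of the two halves of $w$, read as bit strings. Let $u$ denote the features in the first $k/2$ blocks and $v$ the others. In regime (a), $y=\mathrm{sgn}\,X$ with probability $1-o(1)$, and $\mathrm{sgn}\,X$ is uniform.

As an integral kernel in $(u,v)$, the function $h(\mathrm{sgn}\,X)$ is a Hadamard matrix on cells of equal measure. It has $2^{k/2}$ equal singular values whose squares sum to one. Its distance $\mathcal D_2$ from any kernel of rank $\rho$ is therefore at least $1-\rho\,2^{-k/2}$. An approximation to $f_h$ thus needs $\rho\ge2^{k/2}/3$ for large $d$. In the site order of Eq.~\eqref{eq:T}, three bonds separate the $u$ sites from the $v$ sites. Hence $\rho\le\chi^3$, and $\chi\ge2^{k/6-1}$.

(iii) Take $h$ from the assumption and reduce its error by repetition. Since $1/(5\kappa)=2^{-o(k)}$, Proposition~\ref{prop:transfer} gives $O(L)+\poly(d)>2^{ck}$.

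(iv) Choose $h$ uniformly at random and compute it exactly by a lookup table. For a fixed $f_C$, the left side of Eq.~\eqref{eq:corr} has the form $\sum_wh(w)c_w$, where $|c_w|\le\Pr[y=w]$. Equation~\eqref{eq:cell} gives $\sum_wc_w^2\le\kappa2^{-k}$. By Hoeffding's inequality, Eq.~\eqref{eq:corr} holds with probability at most $\exp(-2^k/50\kappa)$. Every $h$ must be served by some member of $F_C$, so $\ln|F_C|\ge2^k/50\kappa$.
\end{proof}

Part (i) holds for independent features with any common law that is not a point mass. One of $\sin x_i$ and $\sin(x_i+\pi/2)$ then has positive variance, and the shift can be absorbed into the $W_j$. Center the block sums. The Berry--Esseen bound shows that their sign vector is within $O(k/\sqrt m)=o(1)$ of uniform in total variation, and that the circuit outputs it with probability $1-o(1)$. In Proposition~\ref{prop:transfer}, condition each block on its sign and omit the test $y(x)=w$.

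The definition of dequantization in Ref.~\cite{Shin} only asks for an approximation at most values of the trainable parameters. Our models also fail this weaker test. Copy the output bit to an ancilla, and apply a trainable $Y$ rotation before the measurement. The output becomes $f_h\cos\theta$. For two thirds of all $\theta$, an approximation with error $1/8$ rescales to an approximation of $f_h$ with error $1/2$.

\subsection{Parallel models can be dequantized}

For comparison, we bound the cost for basis-equivalent parallel models, allowing any entangled input state.

\begin{proposition}[Parallel models are sparse]\label{prop:par}
Let $0<\epsilon<1$ and
\[
q=\lceil2\pi^{-2}(R+2)^2\ln(2Rd)\rceil .
\]
Every $R$-fold parallel model is within $\mathcal D_2\le\epsilon$ of a sum of at most $e\,\epsilon^{-q}$ Fourier modes. Such a sum is a CMPS model, with complex tensors, of bond dimension at most $e\,\epsilon^{-q}$.
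\end{proposition}

\begin{proof}
Group the components of $W_0|\mathbf 0\rangle$ by the number $a_i$ of ones among the qubits that load $x_i$. This gives
\[
|\psi(x)\rangle=\sum_{a\in\{0,\dots,R\}^d}\sqrt{p_a}\,e^{ia\cdot x}|a\rangle,
\]
where $p$ is a probability distribution and the vectors $|a\rangle$ are orthonormal. Put $\varphi_p(\nu)=\sum_a\sqrt{p_ap_{a+\nu}}$. The Fourier coefficients of the output are $\hat f_Q(\nu)=\sum_a\sqrt{p_ap_{a+\nu}}\,O_{a,a+\nu}$. By the Cauchy--Schwarz inequality,
\[
\sum_{\varphi_p(\nu)>0}\frac{|\hat f_Q(\nu)|^2}{\varphi_p(\nu)}
\le\sum_{a,b}\frac{p_a+p_b}2|O_{ab}|^2\le1 .
\]
Discarding the modes with $\varphi_p(\nu)<\epsilon$ therefore costs at most $\epsilon$. To count the remaining modes, we prove
\begin{equation}\label{eq:energy}
\sum_\nu\varphi_p(\nu)^q\le(1+2R\lambda^q)^d,\quad\lambda=\cos\frac\pi{R+2},
\end{equation}
by induction on $d$. The case $d=0$ is trivial.

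Write $a=(a',j)$, and define
\[
P_j(x')=\sum_{a'}\sqrt{p_{a',j}}\,e^{ia'\cdot x'},\qquad F_t=\sum_j\overline{P_j}P_{j+t}.
\]
The Fourier coefficients of $F_t$ are $\varphi_p(\nu',t)$. Hence $\sum_{\nu'}\varphi_p(\nu',t)^q=F_t^{*q}(0)$, where $*q$ denotes the $q$-fold convolution.

For $t\ne0$, the graph on $\{0,\dots,R\}$ that joins $j$ to $j+t$ is a union of paths. Its adjacency matrix has norm at most $2\lambda$. Thus $|F_t|\le\lambda F_0$ pointwise, and $F_t^{*q}(0)\le\lambda^qF_0^{*q}(0)$. Also, Cauchy--Schwarz gives $\varphi_p(\nu',0)\le\varphi_{p'}(\nu')$, where $p'$ is the marginal on $a'$. Summing over the $2R+1$ values of $t$ completes the induction.

Finally, $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$ implies $\lambda^q\le1/(2Rd)$. The right side of Eq.~\eqref{eq:energy} is then at most $e$, so at most $e\,\epsilon^{-q}$ modes remain.
\end{proof}

For product input states, low-degree approximations of this size were obtained in Refs.~\cite{Huang,Chen}. For $R=1$ and $p$ uniform on a set, Eq.~\eqref{eq:energy} follows from the additive-energy bounds of Ref.~\cite{deDios}.

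To summarize, the worst-case cost of dequantization at fixed accuracy depends on the number $R$ of rotations per feature as follows. The lower bounds are meant in the senses of Theorem~\ref{thm:main}(iii) and (iv).
\begin{itemize}
\item For $R=1$ the two architectures coincide, and the cost is polynomial.
\item For $R=2$ it is polynomial for parallel models and $2^{\Omega(d^{1/10})}$ for re-uploading models.
\item For large fixed $R$ it is polynomial for parallel models. For re-uploading models it lies between $\exp(d^{1-O(1/\sqrt R)})$ and $2^{O(d)}$.
\item For a suitable $R=d^{o(1)}$ it is $\exp(d^{o(1)})$ for parallel models and $2^{\Omega(d)}$ for re-uploading models.
\end{itemize}

\section{\label{sec:end}Conclusions and Discussions}

We have shown that two encoding layers are enough to place a VQML model beyond efficient classical approximation on continuous, unstructured inputs. Under the discrete-logarithm assumption, this holds for every efficiently evaluable classical model, including the other tensor networks and the neural networks proposed in Ref.~\cite{Shin}. Under the exponential assumption, no method dequantizes all constant-layer models at cost $\exp(d^\alpha)$ for a fixed $\alpha<1$.

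For bounded observables and absolute error, our results reverse the ranking of the two architectures suggested in Ref.~\cite{Shin}. They do not conflict with the simulations reported there, which concern normalized coefficient tensors at random parameters. Nor do they conflict with the exact rewriting of re-uploading models in parallel form~\cite{Shin,Beyond}, which does not preserve normalization.

The angles $x_i$ can also be read as trainable parameters. Theorem~\ref{thm:main}(i) then gives a landscape of variance $1-o(1)$, with each parameter shared by only two gates, that has no polynomial-size classical surrogate. This remains true if the surrogate is built from quantum data, the situation considered in Ref.~\cite{Cerezo}.

Our results have three limits. The hard circuits are noiseless, asymptotic and specially designed, and we make no claim about finding them by training. The exponents $1/10$ and $1-5/\ell$ are not optimized. Finally, we do not know whether a fixed number of layers can force the full cost $2^{\Omega(d)}$, or whether every such model has a subexponential approximation.

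Several of our tools have precedents. The factorization in Appendix~\ref{app:kick} is standard in quantum signal processing~\cite{Haah}. The search for Eq.~\eqref{eq:gamma} was guided by the theory of noisy channel estimation~\cite{Zhou}. Reproducible estimation of one phase was studied in Refs.~\cite{TaShma,Rall}. The advantage of rounding many coordinates jointly underlies spherical cubes~\cite{KORW} and replicable statistics~\cite{Hopkins}. Our tournament combines rounding by exponential clocks~\cite{BNS} with list merging in the style of Wagner~\cite{Wagner}. The additional property needed here is that its winner can be found from a few rounds of linear measurements that put little weight on each feature.

\appendix

\section{\label{app:kick}Phase kicks and simultaneous estimation}

\subsection{Preparing polynomial states}

Let $v(z)=\sum_{j=0}^rv_jz^j$ be a unit vector for every $z=e^{ix}$. We claim that
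\begin{equation}\label{eq:factor}
v(z)=(1-\Pi_r+z\Pi_r)\cdots(1-\Pi_1+z\Pi_1)\,v_*
\end{equation}
for some orthogonal projectors $\Pi_j$ and a constant unit vector $v_*$.

For $r\ge1$, the coefficient of $z^r$ in $\|v(z)\|^2$ vanishes, so $v_0\perp v_r$. Let $\Pi_r$ project onto the span of $v_r$. Then $(1-\Pi_r+z^{-1}\Pi_r)v(z)$ is a polynomial unit vector of degree at most $r-1$, and the claim follows by induction.

Each factor uses one encoding gate. Start the encoding qubit in $|0\rangle$, flip it conditioned on $\Pi_j$, apply $S(x)$, and undo the flip. If $v$ depends on a label held in another register, control the projectors and the preparation of $v_*$ on that label. Equation~\eqref{eq:factor} is exact, so the relative phases between labels are correct. The encoding gate itself is never controlled.

\subsection{Proof of Lemma~\ref{lem:kick}}

(a) The vector in Eq.~\eqref{eq:gamma} is a polynomial of degree two in $z$. Its squared norm is $1-\sigma+\sigma\sin^2x+\sigma\cos^2x=1$, so two layers prepare it. Take $|\gamma\rangle=|\gamma_0\rangle$, and put
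\[
t=\frac{s^2}{\sigma(1-\sigma)}\le\frac{4\sigma}3\le\frac13 .
\]
Direct calculation gives
\[
\langle\gamma_0|\gamma_s\rangle=1+is\sin x-\sigma\big(1-\sqrt{1-t}\big)\sin^2x .
\]
Since $0\le1-\sqrt{1-t}-t/2\le t^2/2$,
\[
\Big|\sigma\big(1-\sqrt{1-t}\big)-\frac{s^2}2\Big|
\le\frac{s^2\sigma}{2(1-\sigma)}+\frac{\sigma t^2}2\le\frac{14}9\sigma^3 .
\]
The second-order Taylor polynomial of $e^{is\sin x}$ has error at most $\sigma^3/6$. The total error is below $2\sigma^3$.

(b) Let $\tau_0=\sigma^{q+1}/(q+1)!$ and
\[
\alpha_s(x)=\frac1{1+\tau_0}\sum_{j=0}^q\frac{(is\sin x)^j}{j!}.
\]
Taylor's theorem gives $|\alpha_s|\le1$ and $|\alpha_s-e^{is\sin x}|\le2\tau_0$. The function $1-|\alpha_s|^2$ is a nonnegative trigonometric polynomial of degree at most $2q$. By the Fej\'er--Riesz theorem it equals $|\zeta_s(z)|^2$ for a polynomial $\zeta_s$ of degree at most $2q$. Take $|\gamma_s\rangle=(z^q\alpha_s,\zeta_s)^\top$ and $|\gamma\rangle=(z^q,0)^\top$. \qed

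\subsection{Proof of Lemma~\ref{lem:est}}

Write $Y_l=\sum_ia^{(l)}_i\sin x_i$, so that $|Y_l|\le dA$. Let $M$ be the least power of two above $16(dA+1)$. A \emph{pointer} for $Y_l$ is a register in uniform superposition over $p\in\{0,\dots,M-1\}$.

Suppose that the pointer receives the phase $e^{16\pi ipY_l/M}$. An inverse Fourier transform then gives an integer within $8$ of $8Y_l$, modulo $M$, with probability at least $11/12$ (Sec.~5.2.1 of Ref.~\cite{NC}). This determines $Y_l$ to within $1$. Use $n=O(\ln(J/\delta))$ pointers for each $l$ and take medians. All the estimates are then correct except with probability $\delta/2$.

The product of all the required phases is $\exp(i\sum_is_i\sin x_i)$, where
\[
s_i=\frac{16\pi}M\sum_{l=1}^J\sum_{j=1}^np_{l,j}\,a_i^{(l)},\qquad|s_i|\le16\pi nA .
\]
This lies in the range of the kick if $C$ is large enough. Compute each $s_i$ reversibly on a fixed grid within that range, with error at most $\delta/2d$. The rounding changes the state by at most $\delta/2$ in norm.

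Prepare $|\gamma_{s_i}(x_i)\rangle$ in a fresh ancilla for every $i$, and then uncompute the $s_i$. All $d$ preparations share the same $r$ layers. The grid has polynomially many points and the ancillas have bounded dimension, so the circuit has the stated size.

For fixed pointer values, all the single-feature overlaps have modulus at most one. Their product therefore differs from $\exp(i\sum_is_i\sin x_i)$ by at most $d\tau$. It follows that
\[
\Big\|\bigotimes_i|\gamma_{s_i}(x_i)\rangle-e^{i\sum_is_i\sin x_i}\bigotimes_i|\gamma(x_i)\rangle\Big\|^2\le2d\tau .
\]
Distinct pointer values are orthogonal, so the same bound holds for their superposition. In the comparison state, the ancillas do not depend on the pointers. Measurement probabilities differ by at most the distance between the state vectors, which proves the lemma. \qed

\section{\label{app:tree}The tournament}

We prove Theorem~\ref{thm:read}(b) and (c). Throughout, $k$ is large and $\eta=1/\ln k$.

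\subsection{Construction}

Set
\begin{gather*}
b=\lceil\log_2k\rceil,\qquad H=\lceil\log_bk\rceil,\qquad\beta=6+\lceil\ln b\rceil,\\
\Delta=\frac{3\ln k}{\beta-5},\qquad\Lambda=1+12e^{3\Delta}\ln k .
\end{gather*}
We have $\Delta\ge1$, $\beta\to\infty$ and $\ln\beta=o(\ln b)$. Hence
\begin{equation}\label{eq:small}
e^\Delta,\ \Lambda,\ (2\beta)^H=k^{o(1)} .
\end{equation}

The nodes at height $j=0,\dots,H$ are the consecutive groups of $b^j$ indices in $\{1,\dots,k\}$, where the last group may be shorter. Each node has at most $b$ children, and there are at most $k$ internal nodes. For each internal node $B$ and each $w\in\{\pm1\}^B$, draw an independent uniform $u_{B,w}\in(0,1)$. Put $\xi_{B,w}=-\ln u_{B,w}$.

Fix $X\in\mathbb R^k$. Each node $B$ has a \emph{pool} $P_B\subseteq\{\pm1\}^B$, a \emph{score} $E_B$, and a \emph{deficit}
\[
c_B(w)=\max_{w'\in P_B}E_B(w')-E_B(w).
\]
At a leaf $j$, the pool is $\{\pm1\}$ and $E_j(w)=2\Delta wX_j/\eta$.

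At an internal node $B$, let $B'$ range over its children. For $w\in\prod_{B'}P_{B'}$, define the \emph{inherited deficit} $t_B(w)=\sum_{B'}c_{B'}(w_{B'})$, and set
\begin{align}
P_B&=\{w:t_B(w)\le3\Delta\},\\
E_B(w)&=\beta\sum_{B'}E_{B'}(w_{B'})-\ln\xi_{B,w}.
\end{align}
The pool is nonempty because the children's winners form a string with $t_B=0$. The \emph{list} at $B$ is $L_B=\{w\in P_B:c_B(w)\le3\Delta\}$.

Let $y^*$ maximize the score in the pool of the root. Every bit of $y^*$ has leaf deficit at most $3\Delta$, so
\begin{equation}\label{eq:compatible}
y_j^*X_j\ge-3\eta/4\quad\text{for all }j .
\end{equation}
For a node $B$ at height $j$,
\begin{equation}\label{eq:affine}
E_B(w)=\frac{2\Delta\beta^j}\eta\sum_{i\in B}w_iX_i+K_B(w).
\end{equation}
The offset $K_B(w)$ does not depend on $X$. It involves only the random numbers attached to $w$ and its restrictions to descendants of $B$.

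\subsection{Typical behavior}

\begin{lemma}[Short lists and an isolated winner]\label{lem:good}
For every $X$, the following hold with probability $1-O(1/\ln k)$, simultaneously at all internal nodes $B$.

(G1) $|P_B|\le k^4$.

(G2) $|L_B|\le\Lambda$.

(G3) Every $w\in L_B$ has $t_B(w)\le\Delta$.

(G4) $e^{-k}\le u_{B,w}\le1-e^{-k}$ for all $w\in P_B$.

(G5) At the root, every pool element other than $y^*$ has deficit greater than $\eta$.
\end{lemma}

\begin{proof}
Condition on the randomness strictly below $B$. Let $p_w$ be the probability distribution on $P_B$ proportional to $e^{-\beta t_B(w)}$. Its normalizing sum is at least one, so $p_w\le e^{-\beta t_B(w)}$.

The variables $T_w=\xi_{B,w}/p_w$ are independent exponentials with rates $p_w$, and $c_B(w)=\ln(T_w/T_{\min})$. For $s\ge0$,
\begin{equation}\label{eq:clock}
\Pr[c_B(w)\le s]=\frac{e^sp_w}{e^sp_w+1-p_w}\le e^sp_w .
\end{equation}
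The expected number of pool elements with deficit at most $s$ is thus at most $e^s$. One of them is the winner, so (G5) fails with probability at most $e^\eta-1$. Integrating the same bound gives
\[
\E\sum_{w\in P_B}e^{-2c_B(w)}\le\int_0^\infty2e^{-2s}e^s\,ds=2 .
\]
This also holds at the leaves, whose pools have two elements.

Now remove the conditioning. Different children use independent randomness, so
\begin{equation}\label{eq:partition}
\E\sum_{w\in P_B}e^{-2t_B(w)}\le2^b\le2k .
\end{equation}
Hence $\E|P_B|\le2ke^{6\Delta}\le k^2$. Condition (G1) therefore fails at $B$ with probability at most $k^{-2}$, and (G4) with probability at most $2k^2e^{-k}$.

By Eqs.~\eqref{eq:clock} and \eqref{eq:partition}, (G3) fails at $B$ with probability at most
\[
e^{3\Delta}\,\E\!\!\sum_{\substack{w\in P_B\\t_B(w)>\Delta}}\!\!e^{-\beta t_B(w)}
\le2k\,e^{-(\beta-5)\Delta}=2k^{-2}.
\]

For (G2), condition again on the randomness below $B$. The minimum $T_{\min}$ is exponential with rate one, so it exceeds $2\ln k$ with probability $k^{-2}$. Condition also on the winner and on a value $T_{\min}\le2\ln k$.

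By memorylessness, the other strings enter $L_B$ independently, each with probability at most $e^{3\Delta}T_{\min}p_w$. Their number has mean at most $\mu=2e^{3\Delta}\ln k$. By the Chernoff bound it exceeds $6\mu$ with probability at most $2^{-6\mu}\le k^{-2}$.

A union bound over the at most $k$ internal nodes finishes the proof.
\end{proof}

\subsection{Finding the winner from approximate scores}

Assume (G1)--(G5). Call $\hat L_B$ a \emph{shortlist} if
\[
\{w\in P_B:c_B(w)\le\Delta\}\subseteq\hat L_B\subseteq P_B,\qquad|\hat L_B|\le\Lambda .
\]
At a leaf, $\{\pm1\}$ is a shortlist.

Suppose that we have shortlists at the children of $B$, together with their scores to accuracy $\varepsilon$. Suppose also that $\varepsilon'=2\beta b\varepsilon\le\eta/2$. We obtain a shortlist at $B$, with scores to accuracy $\varepsilon'$, in two steps.

First, each child's shortlist contains its winner. We therefore know the children's deficits to accuracy $2\varepsilon$, and $t_B$ to accuracy $2b\varepsilon\le\Delta$. Let $\hat P_B$ consist of the strings in $\prod_{B'}\hat L_{B'}$ whose estimated $t_B$ is at most $2\Delta$. By (G3),
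\[
L_B\subseteq\{w\in P_B:t_B(w)\le\Delta\}\subseteq\hat P_B\subseteq P_B .
\]
The estimated deficits are nonnegative, and each child has one equal to zero. Every partial choice within the budget $2\Delta$ can thus be completed. Depth-first search enumerates $\hat P_B$ in polynomial time, by (G1).

Second, compute $E_B$ on $\hat P_B$. The inherited error is at most $\beta b\varepsilon$. Allowing the same amount for arithmetic gives accuracy $\varepsilon'$. Since $\hat P_B$ contains the winner, the deficits are known to accuracy $2\varepsilon'\le\Delta$. Keep the strings whose estimated deficit is at most $2\Delta$. They lie in $L_B$ and include all pool elements with $c_B\le\Delta$. By (G2) they form a shortlist.

At the root, (G5) and $\varepsilon'\le\eta/2$ show that the string with the highest estimated score is $y^*$.

Now fix $1\le\ell\le H$ and put $n=\lceil H/\ell\rceil$. Scores of accuracy
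\begin{equation}\label{eq:accuracy}
\varepsilon_0=\tfrac12\eta\,(2\beta b)^{-n}\ge k^{-1/\ell-o(1)}
\end{equation}
let us climb $n$ levels. Here we used Eq.~\eqref{eq:small} and $b^n\le b^2k^{1/\ell}$. We therefore find $y^*$ in at most $\ell$ \emph{rounds}. Each round starts with fresh estimates, of accuracy $\varepsilon_0$, for all the shortlisted scores at one height.

\subsection{Removing the large random table}

Conditions (G1)--(G5) can be checked from the leaves upward, stopping as soon as (G1) fails. This check reads at most $k^5$ entries $u_{B,w}$. Lemma~\ref{lem:good} therefore remains true if the entries are only $k^5$-wise independent.

Label the pairs $(B,w)$ by distinct positive integers $a$ of $O(k)$ bits, and set
\[
u_{B,w}=\sum_{j=0}^{k^5-1}\theta_ja^j\bmod1,
\]
where the $\theta_j$ are independent and uniform in $[0,1)$. Any $k^5$ distinct labels give a nonsingular integer Vandermonde matrix. Such a matrix maps the torus onto itself and preserves the uniform measure. The entries are thus $k^5$-wise independent and uniform.

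By averaging, we can fix $\theta$ so that (G1)--(G5) hold for $X(x)$ on all but an $O(1/\ln k)$ fraction of inputs. Under (G4), polynomially many hard-wired digits of $\theta$ determine every offset used above to the required accuracy. We stop the procedure if it exceeds the bounds on its lists or its running time. Its classical part then has size $\poly(d)$.

Define $y(x)$ by running this procedure with scores computed classically from the digits of $x$. Also compute approximations $\hat X_j$ of accuracy $\eta/8$. If the procedure returns a string $w$ with $w_j\hat X_j\ge-7\eta/8$ for all $j$, let $y(x)=w$. Otherwise let $y(x)$ be the signs of the $\hat X_j$.

This function satisfies conditions (i) and (iii) of Definition~\ref{def:read}. By Eq.~\eqref{eq:compatible}, it equals $y^*$ whenever (G1)--(G5) hold.

\subsection{Counting the encoding layers}

The quantum circuit runs the same procedure and obtains its fresh estimates from Lemma~\ref{lem:est}. By Eq.~\eqref{eq:affine}, each round requires at most $k\Lambda$ linear forms in the $\sin x_i$, each to accuracy $\varepsilon_0/2$. The known offsets are computed to the same accuracy.

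Nodes at one height are disjoint, so each feature occurs in at most $\Lambda$ of these forms. After rescaling to unit accuracy, we may take
\[
A=\frac{4\Lambda\Delta\beta^H}{\eta\,\varepsilon_0\sqrt m}.
\]
With $\delta=1/k$, Eqs.~\eqref{eq:small} and \eqref{eq:accuracy} show that it suffices to use kicks of range
\begin{equation}
\sigma=k^{1/\ell+o(1)}/\sqrt m .
\end{equation}
The output differs from $y(x)$ with probability at most
\begin{equation}\label{eq:fail}
O(1/\ln k)+\ell\big(1/k+\sqrt{2d\tau}\big).
\end{equation}

\emph{Regime (b).} Fix $\ell\ge6$, and take $m=\lceil d^{5/\ell}\rceil$ and $k=\lfloor d/m\rfloor$. For large $d$ we have $\sigma\le d^{-1/\ell}$. Lemma~\ref{lem:kick}(b) with $q=\ell$ gives $d\tau\le2d^{-1/\ell}$, so Eq.~\eqref{eq:fail} is $o(1)$. There are at most $\ell$ rounds of $2\ell$ layers each. Any unused layers act on qubits in the state $|0\rangle$.

\emph{Regime (c).} Take $m=1$, $k=d$ and $\ell=H$. Then $\sigma=d^{o(1)}$. Choosing $q=\lceil2e\sigma+3\log_2d\rceil$ gives
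\[
\tau\le2\Big(\frac{e\sigma}{q+1}\Big)^{q+1}\le2d^{-3},
\]
so Eq.~\eqref{eq:fail} is again $o(1)$. The number of layers is $2qH=d^{o(1)}$.

In both regimes $\Pr[|X_1|\le\eta]=O(\eta)$. This follows from the Berry--Esseen bound in (b), and from $\Pr[|\sin x|\le\eta]\le\eta$ in (c). Hence $\kappa=2^{O(k/\ln k)}$, which completes the proof of Theorem~\ref{thm:read}. \qed

\end{document}
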